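# Sharp comparison theorems for restricted multiplicative and additive Schwarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted multiplicative Schwarz (RMS) and restricted additive Schwarz (RAS) iterations for $Ax=b$ are compared. For a nonsingular M-matrix and exact local solves, their spectral radii $s$ and $r$ are shown to satisfy $r^\kappa\le s\le r^{\kappa/(\kappa-1)}$. Here $\kappa$ is a cycle ratio of the numbered subdomain graph and is at most the number of subdomains. This removes the Perron vector hypothesis from the comparison theorem of Nabben and Szyld and makes that theorem quantitative. Every admissible pair $(r,s)$ is attained, for each subdomain graph with an edge and each amount of overlap. For symmetric M-matrices with at least one layer of overlap, RMS is uniformly twice as fast as RAS in the limit $r\to1$ if and only if the subdomain graph has no triangle. A rate bound for H-matrices is also given, and the comparison $s\le r$ is extended to inexact solves defined by weak regular splittings.

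**Key words.** restricted Schwarz methods, M-matrices, Stein–Rosenberg theorem, comparison theorems, circular chromatic number

**AMS subject classifications.** 65F10, 65N55, 15B48, 05C15

## 1. Introduction.

We study two one-level domain decomposition iterations for a nonsingular system

$$Ax=b \tag{1}$$

of order $n$. The restricted additive Schwarz (RAS) method [3, 15] solves local problems on overlapping subdomains and keeps each solution only on a nonoverlapping part. The restricted multiplicative Schwarz (RMS) method makes the same corrections one after another. Frommer and Szyld [5] proved that RAS converges for M- and H-matrices. Nabben and Szyld [12, Theorems 3.2 and 3.5] proved that RMS converges for nonsingular M-matrices, and that the iteration matrices satisfy

$$\|T_{RMS}\|_w\le\|T_{RAS}\|_w$$

in the weighted max norm of every $w>0$ with $Aw>0$. For the spectral radii $r=\rho(T_{RAS})$ and $s=\rho(T_{RMS})$, they obtained $s\le r$ provided that the Perron vector $w$ of $T_{RAS}$ is positive and $Aw\ge0$. This hypothesis can fail even for the one-dimensional Laplacian (Example 3.3). Related work treats the classical Schwarz methods [11], H-matrices [2], the continuous interpretation of the restricted methods [4], and spectral clustering [13]. To our knowledge, none of it removes the hypothesis or determines how much RMS gains.

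In this paper, we do both. We show in section 3 that, for every nonsingular M-matrix and exact local solves,

$$r^{\kappa}\le s\le r^{\kappa/(\kappa-1)}. \tag{2}$$

The number $\kappa\ge2$ depends only on which subdomains are neighbors and on the order in which they are visited. For instance, $r^4\le s\le r^{4/3}$ for lexicographically ordered boxes in the plane when only touching boxes are neighbors. A corresponding comparison holds at every iteration. We also make the convergence theorem of [12] quantitative: for an H-matrix with Jacobi matrix $J$ and $\delta$ layers of overlap, $s\le\rho(|J|)^{(\delta+1)\kappa/(\kappa-1)}$.

In section 4, we prove that (2) describes exactly the pairs $(r,s)$ that occur, and we find the best numbering of the subdomains. Section 5 concerns symmetric M-matrices. Without overlap, Gauss–Seidel is asymptotically twice as fast as Jacobi for such matrices [8, 17]. With overlap, this rule survives precisely when no three subdomains are mutual neighbors. We then discuss inexact solves (section 6), the effect of overlap (section 7), and the harmonic variants (section 8).

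Several of our tools are classical. We read RMS as block Gauss–Seidel applied to the RAS-preconditioned system, in the spirit of [4, 7]; the plain inequality $s\le r$ then follows from the Stein–Rosenberg theorem [17]. Our counting of updates resembles that of Tsitsiklis [16], whose comparison of parallel Jacobi and Gauss–Seidel iterations is the closest precursor of the lower bound in (2). The ratio $\kappa$ comes from graph coloring [6, 10], and the examples in section 4 are modeled on Varga's $p$-cyclic matrices [17].

## 2. The algebraic representation and the subdomain graph.

Our notation follows [12]. The set of nodes $S=\{1,\dots,n\}$ is partitioned into nonempty sets $S_{1,0},\dots,S_{p,0}$, $p\ge2$, and each is contained in a set $S_{i,\delta}$. These larger sets are arbitrary unless stated otherwise. We speak of *standard overlap* $\delta$ if $S_{i,\delta}$ consists of the nodes within distance $\delta$ of $S_{i,0}$ in the undirected graph of $A$.

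Let $R_{i,\delta}$ be the restriction to $S_{i,\delta}$, and let $E_{i,0}$ be the diagonal projection onto the nodes of $S_{i,0}$. Put $A_{i,\delta}=R_{i,\delta}AR_{i,\delta}^T$ and $P_{i,\delta}=R_{i,\delta}^TA_{i,\delta}^{-1}R_{i,\delta}A$. The iteration matrices are

$$T_{RAS}=I-\sum_{i=1}^pE_{i,0}P_{i,\delta},\qquad T_{RMS}=(I-E_{p,0}P_{p,\delta})\cdots(I-E_{1,0}P_{1,\delta}).$$

We call $(\rho(T_{RAS}),\rho(T_{RMS}))$ the *pair* of $A$. The vector $u=(I-P_{i,\delta})v$ solves the local problem

$$(Au)_x=0\quad(x\in S_{i,\delta}),\qquad u_x=v_x\quad(x\notin S_{i,\delta}). \tag{3}$$

Thus $R_{i,\delta}u=-A_{i,\delta}^{-1}K_{i,\delta}v$, where $K_{i,\delta}=R_{i,\delta}A(I-R_{i,\delta}^TR_{i,\delta})$. By (3), replacing $A$ by $\Delta_1A\Delta_2$, with $\Delta_1,\Delta_2$ diagonal and nonsingular, changes both iteration matrices by the similarity $\Delta_2$. It therefore preserves the pair.

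**Definition 2.1.** *The* subdomain graph $G$ *is the undirected graph on $\{1,\dots,p\}$ in which $i\ne j$ are joined whenever a node of $S_{j,0}$ lies in $S_{i,\delta}$ or is adjacent to it in the undirected graph of $A$. For a closed walk $C$ in $G$, let $|C|$ be its number of steps and $\alpha(C)$ the number of steps that lead to a higher-numbered vertex. We set*

$$\kappa=\max_C\frac{|C|}{\alpha(C)}. \tag{4}$$

*The maximum is over all cycles, in both directions, and an edge traversed back and forth counts as a cycle of length two. If $G$ has no edges, we set $\kappa=2$.*

With standard overlap, $i$ and $j$ are neighbors if and only if $S_{i,0}$ and $S_{j,0}$ are at distance at most $\delta+1$. Clearly $2\le\kappa\le p$. Every closed walk decomposes into cycles, so $|C|\le\kappa\,\alpha(C)$ holds for all closed walks. The next lemma is the potential argument of [6, 10].

**Lemma 2.2.** *There are numbers $h_1,\dots,h_p\in[0,p-1]$ such that*

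$$1\le h_j-h_i\le\kappa-1\qquad\text{for all neighbors } i<j. \tag{5}$$

*Conversely, if some real numbers $h_i$ satisfy (5) with $\kappa'\ge2$ in place of $\kappa$, then $\kappa\le\kappa'$.*

*Proof.* Give each upward step the cost $\kappa-1$ and each downward step the cost $-1$. A closed walk costs $\kappa\,\alpha(C)-|C|\ge0$. Hence the least cost $g_j$ of a walk ending at $j$, the empty walk included, is attained on a path, and $1-p\le g_j\le0$. For neighbors $i<j$ we have $g_j\le g_i+\kappa-1$ and $g_i\le g_j-1$. Take $h_j=g_j+p-1$. For the converse, summing the differences of $h$ around $C$ gives $0\le(\kappa'-1)\alpha(C)-(|C|-\alpha(C))$. ∎

The case $\kappa=2$ is that of a consistent ordering. If the subdomains are numbered color by color with $q$ colors, taking $h_i$ to be the color of $i$ gives $\kappa\le q$. For lexicographically ordered boxes with multi-indices $\nu\in\mathbb Z^d$, where only touching boxes are neighbors, $h=\sum_l2^{l-1}\nu_l$ gives $\kappa\le2^d$.

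We close this section with some standard facts; see [1, 17]. Inequalities between matrices or vectors are entrywise. A nonsingular M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. Its principal submatrices have the same properties, and $Aw>0$ for some $w>0$. For $B\ge0$ and $w>0$, the weighted max norm is $\|B\|_w=\max_x(Bw)_x/w_x$. For every $\nu>\rho(B)$ there is a $w>0$ with $Bw\le\nu w$. Finally, $A$ is an H-matrix if $J=I-\operatorname{diag}(A)^{-1}A$ is defined and $\rho(|J|)<1$.

## 3. Convergence and comparisons of RMS.

In this section, we prove (2) and derive from it a bound on the rate of RMS. Write $T=T_{RAS}$ and

$$T_{ij}=E_{i,0}TE_{j,0},\qquad L=\sum_{j<i}T_{ij},\qquad U=\sum_{j>i}T_{ij}.$$

**Lemma 3.1.** *Let all $A_{i,\delta}$ be nonsingular.*

(i) *$T_{ij}=O$ unless $i$ and $j$ are neighbors. In particular, $T=L+U$.*

(ii) *$T_{RMS}=(I-L)^{-1}U$.*

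(iii) *If $A$ is a nonsingular M-matrix, then $T\ge O$. Moreover, $Aw\ge0$ implies $Tw\le w$, and $Aw>0$ implies $Tw<w$.*

*Proof.* We have $E_{i,0}T=E_{i,0}(I-P_{i,\delta})$. The rows of $T$ indexed by $S_{i,0}$ are therefore rows of $-A_{i,\delta}^{-1}K_{i,\delta}$. This gives (i), and it gives $T\ge O$ for M-matrices. The rest of (iii) follows from $P_{i,\delta}w=R_{i,\delta}^TA_{i,\delta}^{-1}R_{i,\delta}Aw$, because $A_{i,\delta}^{-1}$ is nonnegative and has no zero row.

The $i$th factor of $T_{RMS}$ equals $I-E_{i,0}+E_{i,0}T$ and changes only the entries in $S_{i,0}$. Hence $u=T_{RMS}v$ satisfies

$$E_{i,0}u=\sum_{j<i}T_{ij}u+\sum_{j\ge i}T_{ij}v. \tag{6}$$

Summing over $i$ gives $u=Lu+Uv$. Since $L$ is nilpotent, (ii) follows. ∎

We can now state the main comparison.

**Theorem 3.2.** *Let $A$ be a nonsingular M-matrix. Then, for any choice of the overlapping sets,*

$$\rho(T_{RAS})^{\kappa}\le\rho(T_{RMS})\le\rho(T_{RAS})^{\kappa/(\kappa-1)}<1. \tag{7}$$

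*Moreover, for every $w$ with $Aw\ge0$ and every $k\ge1$,*

$$T_{RAS}^{\,k_2}\,w\le T_{RMS}^{\,k}\,w\le T_{RAS}^{\,k_1}\,w, \tag{8}$$

*where*

$$k_1=\max\left\{k,\left\lceil\frac{\kappa k-p+1}{\kappa-1}\right\rceil\right\},\qquad k_2=\lfloor\kappa k\rfloor+p-1.$$

*Proof.* Put $w^{(t)}=T^tw$ for integers $t\ge0$, and $w^{(t)}=w$ for $t<0$. By Lemma 3.1, $w^{(t)}$ is nonincreasing in $t$, and $Tw^{(t-1)}\le w^{(t)}$, with equality for $t\ge1$. Let $u^k=T_{RMS}^kw$.

Suppose that integers $\tau(k,i)$ satisfy $\tau(0,i)\le0$ and, for $k\ge1$ and each neighbor $j$ of $i$,

$$\tau(k,j)\ge\tau(k,i)-1\quad(j<i),\qquad\tau(k-1,j)\ge\tau(k,i)-1\quad(j>i). \tag{9}$$

We claim that $E_{i,0}u^k\le E_{i,0}w^{(\tau(k,i))}$. This is clear for $k=0$. By induction on $(k,i)$ in lexicographic order, (6) and (9) give

$$E_{i,0}u^k=\sum_{j<i}T_{ij}u^k+\sum_{j>i}T_{ij}u^{k-1}\le E_{i,0}Tw^{(\tau(k,i)-1)}\le E_{i,0}w^{(\tau(k,i))}.$$

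One admissible choice is $\tau(k,i)=k$. With $h$ from Lemma 2.2, another is

$$\tau(k,i)=\left\lceil\frac{\kappa k+h_i-p+1}{\kappa-1}\right\rceil.$$

Indeed, by (5) the numerator drops by at most $\kappa-1$ in each case of (9). Since $h_i\ge0$, the upper bound in (8) follows.

For the lower bound, let $\sigma(k,i)=\lfloor\kappa k+h_i\rfloor$. By (5), $\sigma$ satisfies the reverse of both inequalities in (9). Also $\sigma(k,i)\ge1$ for $k\ge1$, and $u^0\ge w^{(t)}$ for all $t$. The same induction gives

$$E_{i,0}u^k\ge E_{i,0}Tw^{(\sigma(k,i)-1)}=E_{i,0}w^{(\sigma(k,i))}\qquad(k\ge1).$$

Since $\sigma(k,i)\le k_2$, (8) is proved.

Now take $w>0$ with $Aw>0$. Then $\rho(T)\le\|T\|_w<1$, and (8) yields

$$\|T^{k_2}\|_w\le\|T_{RMS}^k\|_w\le\|T^{k_1}\|_w.$$

Take $k$th roots and let $k\to\infty$. As $k_2/k\to\kappa$ and $k_1/k\to\kappa/(\kappa-1)$, we obtain (7). ∎

For $k=1$, (8) contains the norm comparison of [12]. The bounds (7) remain valid with any larger number in place of $\kappa$, for example $p$. The classical multiplicative Schwarz matrix has spectral radius at most $\rho(T_{RMS})$ [12, Theorem 3.8], so it also obeys the upper bound in (7).

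*Example 3.3.* Let $A=\operatorname{tridiag}(-1,2,-1)$ be of order 9, with $S_{1,0}=\{1,2,3\}$, $S_{2,0}=\{4,\dots,9\}$, and standard overlap 2. Then $(Tv)_x=xv_6/6$ for $x\le3$, and $(Tv)_x=(10-x)v_1/9$ for $x\ge4$. Thus $\rho(T)=\sqrt6/9$, with Perron vector

$$w=(\sqrt6,2\sqrt6,3\sqrt6,6,5,4,3,2,1)^T.$$

Since $(Aw)_4=7-3\sqrt6<0$, the spectral radius comparison of [12] does not apply. Theorem 3.2 gives $\rho(T_{RMS})=2/27$.

We next bound the rate in terms of $A$ itself. The first estimate below expresses the familiar exponential decay with the overlap; compare [14] for positive definite problems.

**Theorem 3.4.** *Let $A$ be an H-matrix with $\mu=\rho(|J|)$, and use standard overlap $\delta\ge0$. Then*

$$\rho(T_{RAS})\le\mu^{\delta+1},\qquad\rho(T_{RMS})\le\mu^{(\delta+1)\kappa/(\kappa-1)}. \tag{10}$$

*Proof.* After scaling the rows, $A=I-J$. The Neumann series for $A_{i,\delta}^{-1}$ shows that $|T|$ is bounded by the RAS matrix of the M-matrix $I-|J|$. Since $T_{RMS}=\sum_kL^kU$, the same holds for RMS. The subdomain graph is unchanged, so we may assume $J\ge O$.

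Let $\mu<\nu<1$, and choose $w>0$ with $Jw\le\nu w$. Then $Aw\ge0$, so $u=(I-P_{i,\delta})w\le w$. We claim that, for $t=0,\dots,\delta+1$, we have $u_x\le\nu^tw_x$ at all nodes within distance $\delta+1-t$ of $S_{i,0}$. This holds for $t=0$. For $t\ge1$, such a node lies in $S_{i,\delta}$, so (3) and induction give

$$u_x=(Ju)_x\le\nu^{t-1}(Jw)_x\le\nu^tw_x.$$

Hence $Tw\le\nu^{\delta+1}w$. Let $\nu\to\mu$ and apply (7). ∎

## 4. Sharpness and the effect of the ordering.

We show here that the results of section 3 cannot be improved in terms of $G$, its numbering, and $\delta$. The examples rest on the following computation.

**Lemma 4.1.** *Suppose that the directed graph of $T=L+U\ge O$ has exactly one cycle. Let it have $m$ entries, with product $\gamma$, and let $\alpha$ of them belong to $U$. Then $\rho(T)=\gamma^{1/m}$ and $\rho((I-L)^{-1}U)=\gamma^{1/\alpha}$.*

*Proof.* Only the identity and the cycle contribute to the expansions of the determinants

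$$\det(\lambda I-T)=\lambda^n-\gamma\lambda^{n-m},\qquad\det(\lambda I-\lambda L-U)=\lambda^n-\gamma\lambda^{n-\alpha}.$$

The second is the characteristic polynomial of $(I-L)^{-1}U$, since $\det(I-L)=1$. ∎

**Theorem 4.2.** *Let $G$ be a graph on $\{1,\dots,p\}$ with at least one edge, and let $\delta\ge0$. Consider all nonsingular M-matrices and decompositions with standard overlap $\delta$ and subdomain graph $G$.*

(i) *Their pairs are exactly the $(r,s)$ with $0\le r<1$ and $r^\kappa\le s\le r^{\kappa/(\kappa-1)}$.*

(ii) *If $G$ is not a forest, then for every $0<\mu<1$ one of them has $\rho(J)=\mu$ and attains both bounds in (10).*

*Proof.* We use direct sums, assigning the nodes of each summand to some of the $p$ subdomains. The subdomain graph of a sum is the union of those of the summands, and its pair is the componentwise maximum.

Let $A_G$ be the direct sum of a block $[1]$ for each vertex of $G$ and a block $\left[\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right]$ for each edge. Assign the nodes to that vertex or to the two ends of that edge. The subdomain graph is $G$, and the pair is $(0,0)$ by (10).

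Next let $C=(i_0,\dots,i_{m-1},i_0)$ be a cycle of $G$, and let $0<\mu<1$. Put $\ell=\delta+1$ if $m\ge3$, and $\ell=2\delta+1$ if $m=2$. On the integers modulo $m\ell$ define

$$(A_Cu)_x=u_x-\mu u_{x+1},$$

and assign the segment $\{t\ell,\dots,t\ell+\ell-1\}$ to subdomain $i_t$. Nonconsecutive segments are at distance at least $\delta+2$, so only edges of $C$ arise. Let $y_t=t\ell+\delta$. The overlapping set of segment $t$ is an interval of $\ell+2\delta<m\ell$ nodes, and $y_{t+1}$ is the first node after it. By (3),

$$(Tv)_x=\mu^{\,y_{t+1}-x}\,v_{y_{t+1}}\qquad\text{for $x$ in segment } t. \tag{11}$$

The only cycle of $T$ is $y_0\to y_1\to\dots\to y_0$. By Lemma 4.1, the pair of $A_C$ is $(\mu^\ell,\mu^{\ell m/\alpha(C)})$.

Let $C$ attain the maximum in (4), and let $C'$ be its reverse, so that $m/\alpha(C')=\kappa/(\kappa-1)$. Given $(r,s)$ as in (i) with $r>0$, choose the parameters so that $A_C$ has the pair $(r,r^\kappa)$ and $A_{C'}$ has the pair $(s^{(\kappa-1)/\kappa},s)$. Then $A_G\oplus A_C\oplus A_{C'}$ has the pair $(r,s)$. Together with Theorem 3.2, this proves (i).

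If $G$ is not a forest, it has a cycle with $m\ge3$, and one direction of that cycle has $m/\alpha\ge2$. So the maximum in (4) is attained with $m\ge3$. Then $\ell=\delta+1$, and $A_G\oplus A_{C'}$ proves (ii). ∎

The circular chromatic number $\chi_c$ of $G$ is the least circumference of a circle on which the vertices can be placed with neighbors at arc distance at least one. Goddyn, Tarsi, and Zhang [6] proved that $\chi_c$ is the minimum, over the acyclic orientations of $G$, of the largest ratio of the length of a cycle to its number of forward edges. Acyclic orientations are exactly those induced by numberings. Hence $\chi_c$ is the minimum of $\kappa$ over all numberings, and Theorem 4.2 has the following consequence.

**Corollary 4.3.** *Let $G$ have an edge. The largest $\theta$ for which some numbering guarantees $\rho(T_{RMS})\le\rho(T_{RAS})^\theta$ for all nonsingular M-matrices with subdomain graph $G$ is $\chi_c/(\chi_c-1)$.*

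For a ring of $2k+1$ subdomains, $\chi_c=2+1/k$. The best numbering guarantees the exponent $(2k+1)/(k+1)$, whereas consecutive numbering guarantees only $(2k+1)/(2k)$.

## 5. Symmetric matrices.

If the point Jacobi matrix is symmetric, nonnegative, and convergent, the Jacobi and Gauss–Seidel radii satisfy Kahan's bounds $r^2\le s\le r/(2-r)$; see [8] and [17, Chap. 4]. These bounds also hold for symmetric M-matrices with $\delta=0$. To see this, scale $A$ on both sides by the inverse square root of its block diagonal part, which is nonnegative. Without overlap, therefore, $\log s/\log r\to2$ as $r\to1$, in any ordering. In this section, we determine when this remains true with overlap.

We begin with a construction.

**Lemma 5.1.** *Fix an undirected graph $\Gamma$ on $S$ and sets $S_{i,0}\subseteq S_{i,\delta}$. Suppose that $\Gamma$ contains a path of distinct nodes $x_0,\dots,x_N$ such that, for some subdomain $c$,*

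(a) *$x_0$ is the only node of the path outside $S_{c,\delta}$;*

(b) *$x_N\notin S_{j,\delta}$ for all $j\ne c$.*

*Put $f(x_k)=x_0$ if $x_k\in S_{c,0}$. If $x_k\in S_{j,0}$ with $j\ne c$, let $f(x_k)$ be the first later node of the path outside $S_{j,\delta}$. Let the cycle of $f$ through $x_0$ have $m$ steps, of which $\alpha$ lead to a higher-numbered subdomain. Then, for every $0<r<1$, the point $(r,r^{m/\alpha})$ is a limit of pairs of symmetric nonsingular M-matrices with graph $\Gamma$.*

*Proof.* Let $0<\varepsilon<1$ and $A=I-J$, where the only nonzero entries of $J$ are

$$J_{x_0x_1}=r^m,\qquad J_{x_Nx_{N-1}}=1,\qquad J_{x_kx_{k+1}}=1-\varepsilon,\quad J_{x_kx_{k-1}}=\varepsilon\quad(0<k<N).$$

On the path, $J$ is irreducible, and its row sums are one except for the first, which is smaller. So $A$ is a nonsingular M-matrix.

The rows of $T$ for nodes off the path vanish. For subdomain $c$, the solution of (3) is constant along the path, by (a). Hence $(Tv)_{x_k}=v_{x_0}$ for $x_k\in S_{c,0}$, whatever the value of $\varepsilon$. For $j\ne c$, by (b), the matrix $A_{j,\delta}$ tends as $\varepsilon\to0$ to a matrix that is unit triangular when the nodes are ordered along the path. Thus $T$ converges. Row $x_k$ of the limit has a single nonzero entry, in column $f(x_k)$, equal to $r^m$ if $k=0$ and to one otherwise.

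The map $f$ either moves forward or returns to $x_0$, so it has only one cycle. By Lemma 4.1 and continuity, the pair of $A$ tends to $(r,r^{m/\alpha})$.

For each $\varepsilon>0$, the tridiagonal structure allows us to symmetrize $A$ by a positive diagonal similarity, which preserves the pair. Finally, subtract a small positive multiple of the adjacency matrix of $\Gamma$. The result is a symmetric nonsingular M-matrix with graph $\Gamma$, and its pair changes arbitrarily little. ∎

**Theorem 5.2.** *Let $\delta\ge1$. Let $C$ be a cycle of $G$ of length $m\ge3$, one of whose vertices is adjacent to all its other vertices. Let $\kappa_C$ be the larger of the values of $m/\alpha(C)$ for its two directions. Then every $(r,s)$ with*

$$0<r<1,\qquad r^{\kappa_C}\le s\le r^{\kappa_C/(\kappa_C-1)}$$

*is a limit of pairs of symmetric nonsingular M-matrices with standard overlap $\delta$ and subdomain graph $G$.*

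*Proof.* Write $C=(i_1,\dots,i_m,i_1)$ in either direction, where $c=i_m$ is the distinguished vertex. Put $y_t=(t-1)(\delta+1)$ and take the path $0,1,\dots,N=y_m$. Assign node $0$ to subdomain $i_1$, and nodes $y_{t-1}+1,\dots,y_t$ to $i_t$ for $t\ge2$. Attach a leaf to each path node $x\ge\delta$, and assign all leaves to $c$. Complete $\Gamma$ with an isolated node for each vertex of $G$ and an isolated edge for each edge of $G$, assigned as in $A_G$.

In the tree, two subdomains are neighbors only if they are consecutive or one of them is $c$. So the subdomain graph is $G$. Node $0$ is at distance $\delta+1$ from $S_{c,0}$, and all other path nodes are within distance $\delta$ of it. Node $N$ is at distance at least $\delta+1$ from every other set $S_{j,0}$. Hence Lemma 5.1 applies, with the cycle $y_1\to\dots\to y_m\to y_1$.

The two directions give the limits $(r,r^{\kappa_C})$ and $(r,r^{\kappa_C/(\kappa_C-1)})$ for all $0<r<1$. Direct sums give the remaining points, as in Theorem 4.2. ∎

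A triangle has $\kappa_C=3$ in every numbering. If $G$ is complete and $p\ge3$, we can take $\kappa_C=\kappa=p$, so symmetry does not improve (7) at all. The effect of a triangle is already visible on a regular grid.

*Example 5.3.* Let $\Gamma$ be the five-point grid on $\{1-K,\dots,K\}^2$, split into four equal boxes, with standard overlap $1\le\delta<K$. Consider the path with corners

$$(1,\delta+1),\quad(1,1-\delta),\quad(0,1-\delta),\quad(0,-\delta),\quad(\delta+1,-\delta).$$

It satisfies the hypotheses of Lemma 5.1, with $c$ the southeast box. The cycle of $f$ consists of the first, third, and fifth corners, which lie in the northeast, southwest, and southeast boxes. The reflection $(\xi_1,\xi_2)\mapsto(1-\xi_2,1-\xi_1)$ reverses this cycle of boxes. So, in every numbering, both $(r,r^{3/2})$ and $(r,r^3)$ are limits of pairs of symmetric five-point M-matrices. With $\delta=0$ and lexicographic numbering, on the other hand, $s=r^2$ always.

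We now show that triangles are the only obstruction. The estimate is independent of $n$, $p$, the overlap, and the numbering. The quadratic form argument in Step 3 is Kahan's.

**Theorem 5.4.** *Let $A$ be a symmetric nonsingular M-matrix whose subdomain graph has no triangle. If its pair $(r,s)$ has $r>0$, then*

$$\left|\frac{\log r}{\log s}-\frac12\right|\le\sqrt{\log(1/r)}. \tag{12}$$

*Proof.* By diagonal scaling, we may assume $A=I-J$ with $J=J^T\ge O$ and $\rho(J)<1$. A walk $x_0,\dots,x_k$ in the graph of $A$ has weight $J_{x_0x_1}\cdots J_{x_{k-1}x_k}$; a walk of length zero has weight one. The *matrix* of a family of walks has as its $(x,y)$ entry the total weight of the members from $x$ to $y$. It is bounded by $A^{-1}$.

Call a walk a *RAS step* if it starts in some $S_{i,0}$ and ends on first leaving $S_{i,\delta}$. By the Neumann series for $A_{i,\delta}^{-1}$, the matrix of the RAS steps is $T$. We also give each walk a *height*, which starts at zero and changes by $\operatorname{sgn}(j'-j)$ at a move from $S_{j,0}$ to $S_{j',0}$.

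*Step 1: heights within a RAS step.* Consider a move from $S_{j,0}$ to $S_{j',0}$ during a RAS step that started in $S_{i,0}$. Any two of $i,j,j'$ are equal or neighbors. As $G$ has no triangle, two of them are equal, and so

$$\operatorname{sgn}(j'-j)=\operatorname{sgn}(j'-i)-\operatorname{sgn}(j-i).$$

The height is therefore $\operatorname{sgn}(j-i)$ whenever the RAS step is in $S_{j,0}$. In particular, it stays in $\{-1,0,1\}$. The final height is $+1$ for the steps counted by $U$ and $-1$ for those counted by $L$.

*Step 2: crossings.* Call a walk a *crossing* if it ends on first reaching height $\pm4$. Let $X$ be the matrix of the crossings. We show that

$$\rho(X)\le r^2. \tag{13}$$

Take a concatenation of $k$ crossings and cut it, from its beginning, into RAS steps and a remainder. Let $g$ denote the height at the start of the current RAS step. By Step 1, $g$ is always within one of the current height, and it changes by one each time a RAS step is completed. So at least two RAS steps are completed during each crossing. Thus the walk begins with a concatenation of $2k$ RAS steps.

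Choose $w>0$ with $Jw\le w$. If no member of a family is a proper initial piece of another member, then its matrix $F$ satisfies $Fw\le w$. For finite families this follows by induction on the greatest length, splitting off the first move; the general case follows by monotone convergence. Now group the concatenations of $k$ crossings by their first $2k$ RAS steps. In each group, the continuations form such a family. Hence $X^kw\le T^{2k}w$ for all $k$, which gives (13).

*Step 3: tilting the weights.* Let $Z$ be the matrix of the walks that end at height $0$ and stay in $\{-3,\dots,3\}$. Let $Y$ be the matrix of the walks that end at height $4$ and have all intermediate heights in $\{1,2,3\}$. By reversal of walks and the symmetry of $J$, the corresponding matrix for final height $-4$ is $Y^T$. Splitting a crossing at its last visit to height $0$ gives

$$X=Z(Y+Y^T).$$

Define $\hat J$ on $S\times\{-3,\dots,3\}$ by giving the entry $J_{xy}$ to the pair $(x,z),(y,z')$ when $z'-z$ is the height change of the move from $x$ to $y$. This matrix is symmetric and nonnegative. Also $\rho(\hat J)<1$, as one sees by lifting a positive vector $w$ with $Jw<w$. The matrix $Z$ is a principal submatrix of $(I-\hat J)^{-1}$, so it is symmetric positive definite.

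For real $t$, multiply the weight of each walk by $e^{tz}$, where $z$ is its final height. The matrices of the RAS steps and of the crossings become

$$T_t=e^{-t}L+e^tU,\qquad X_t=Z(e^{4t}Y+e^{-4t}Y^T).$$

If $u$ is a Perron vector of $X_t$, then

$$\rho(X_t)\,u^TZ^{-1}u=\cosh(4t)\,u^T(Y+Y^T)u\le\cosh(4t)\,\rho(X)\,u^TZ^{-1}u.$$

Put $\beta=\log(1/r)$ and $t_0=\sqrt\beta/2$. Since $\cosh(4t_0)<e^{8t_0^2}=r^{-2}$, (13) shows that $\rho(X_t)<1$ for $t=\pm t_0$.

Every walk is a concatenation of crossings followed by a piece whose relative height stays in $\{-3,\dots,3\}$. For $t=\pm t_0$, the tilted matrix of all walks is therefore bounded by $e^{3t_0}(I-X_t)^{-1}A^{-1}$. The series $\sum_kT_t^k$ counts a subfamily of these walks, so it converges. Hence $\rho(T_{\pm t_0})<1$.

*Step 4: convexity.* The function $\varphi(t)=\log\rho(T_t)$ is convex by Kingman's theorem [9], which says that the spectral radius of a nonnegative matrix with log-convex entries is log-convex. We have $\varphi(0)=-\beta$ and $\varphi(\pm t_0)<0$.

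By (7), $0<s<1$; write $s=e^{-2\tau}$. The matrix $L+U/s$ has the eigenvalue one. If its spectral radius exceeded one, then by continuity $\rho(L+U/s')=1$ for some $s'>s$. This would make $s'$ an eigenvalue of $T_{RMS}$, which is impossible. So $\rho(L+U/s)=1$, that is, $\varphi(\tau)=-\tau$.

Convexity at the points $-t_0<0<\tau$ gives $\beta\ge t_0\tau/(t_0+\tau)$, or equivalently $\beta/\tau\ge1-\beta/t_0$. If $\tau\le t_0$, convexity on $[0,t_0]$ gives $\tau\ge(1-\tau/t_0)\beta$, or $\beta/\tau\le1+\beta/t_0$. If $\tau>t_0$, this last inequality is trivial. Thus $|\beta/\tau-1|\le2\sqrt\beta$, which is (12). ∎

Theorems 5.2 and 5.4 together give the following characterization.

**Corollary 5.5.** *Let $G$ have an edge, and let $\delta\ge1$. Then $\log s/\log r\to2$ as $r\to1$, uniformly over the symmetric nonsingular M-matrices with standard overlap $\delta$ and subdomain graph $G$, if and only if $G$ has no triangle.*

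## 6. Inexact local solves.

We now replace $A_{i,\delta}^{-1}$ by an approximation $\tilde A_{i,\delta}^{-1}$. As in [12], we assume that the local splittings are weak regular:

$$\tilde A_{i,\delta}^{-1}\ge O,\qquad I-\tilde A_{i,\delta}^{-1}A_{i,\delta}\ge O. \tag{14}$$

The rows of $\tilde T_{RAS}$ indexed by $S_{i,0}$ are then rows of

$$(I-\tilde A_{i,\delta}^{-1}A_{i,\delta})R_{i,\delta}-\tilde A_{i,\delta}^{-1}K_{i,\delta}.$$

Split $\tilde T_{RAS}=L+D+U$ into its strictly lower, diagonal, and strictly upper block parts. For a nonsingular M-matrix, the proof of Lemma 3.1 shows that these parts are nonnegative and that $L$ and $U$ couple only neighbors. It also gives $\rho(\tilde T_{RAS})<1$ and

$$\tilde T_{RMS}=(I-L)^{-1}(D+U).$$

The next result removes the Perron vector hypothesis from [12, Theorem 4.2] as well.

**Theorem 6.1.** *Let $A$ be a nonsingular M-matrix, and assume (14). Then $\rho(\tilde T_{RMS})\le\rho(\tilde T_{RAS})$. More precisely, suppose that $\|\tilde T_{RAS}\|_w\le\tilde r$ and $\|D\|_w\le\eta$ for some $w>0$, where $0<\tilde r<1$ and $0\le\eta\le\tilde r$. Then $\rho(\tilde T_{RMS})\le\tilde s\le\tilde r$, where $\tilde s$ is the positive solution of*

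$$\tilde s=\eta+(\tilde r-\eta)\,\tilde s^{\,1/\kappa}. \tag{15}$$

*For $\eta<\tilde r$, the value $\tilde s$ is attained for every $G$ with an edge and every standard overlap.*

*Proof.* The function $\eta/\lambda+(\tilde r-\eta)\lambda^{1/\kappa-1}$ decreases strictly from $+\infty$ on $\lambda>0$, and it is at most one at $\lambda=\tilde r$. So $\tilde s$ is well defined and $\tilde s\le\tilde r$.

Put $\theta=\tilde s^{1/\kappa}<1$ and $v=\sum_i\theta^{h_i}E_{i,0}w$. For $x\in S_{i,0}$, (5) gives

$$(Uv)_x\le\theta^{h_i+1}(Uw)_x,\qquad\tilde s\,(Lv)_x\le\theta^{h_i+1}(Lw)_x.$$

Therefore

$$\big((D+U+\tilde sL)v\big)_x\le\theta^{h_i}\big((1-\theta)Dw+\theta\,\tilde T_{RAS}w\big)_x\le\big((1-\theta)\eta+\theta\tilde r\big)v_x=\tilde s\,v_x.$$

Thus $(D+U)v\le\tilde s(I-L)v$. Multiplying by $(I-L)^{-1}\ge O$ gives $\tilde T_{RMS}v\le\tilde sv$. The first assertion follows on taking $\eta=\tilde r$ and letting $\tilde r$ decrease to $\rho(\tilde T_{RAS})$.

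For sharpness, take $A_G\oplus A_{C'}$ from Theorem 4.2 with $\mu^\ell=(\tilde r-\eta)/(1-\eta)$, and let $\tilde A_{i,\delta}=A_{i,\delta}/(1-\eta)$. Then (14) holds, $\tilde T_{RAS}=\eta I+(1-\eta)T$, and $D=\eta I$. There is a $w>0$ with $Tw\le\mu^\ell w$: on $A_{C'}$ take $w_x=\mu^{y_{t+1}-x}$ and use (11), and on $A_G$ use that the spectral radius is zero. Hence $\|\tilde T_{RAS}\|_w\le\tilde r$. As in Lemma 4.1, the characteristic polynomial of $\tilde T_{RMS}$ has the factor $(\lambda-\eta)^m-(\tilde r-\eta)^m\lambda^{m/\kappa}$, which vanishes at $\lambda=\tilde s$. ∎

## 7. The effect of overlap on RMS.

The worst-case bounds (10) improve with $\delta$ as long as $G$ stays the same. One might hope that the rate for each individual matrix improves too. Such a comparison is stated in [12, Theorem 5.1] under a Perron vector hypothesis. In contrast with Theorem 3.2, a hypothesis is needed there.

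*Example 7.1.* Let $\delta\ge2$, $N=(\delta+1)^2$, and $0<\mu<1$. Take the integers modulo $N$, attach a leaf $x'$ to each node $x$, and put

$$(Au)_x=u_x-\mu u_{x+1},\qquad(Au)_{x'}=u_{x'}-\mu u_x.$$

One subdomain consists of node $0$ and all the leaves. Every other node is a subdomain by itself. With standard overlap $d\in\{\delta-1,\delta\}$, the large subdomain extends to all of $S$, so its rows of $T_{RAS}$ vanish. Each remaining row $x$ has the single nonzero entry $\mu^{d+1}$, in column $x+d+1$.

For $d=\delta-1$, the increment $\delta$ is prime to $N$, so every orbit reaches $0$. By (7), the pair is $(0,0)$. For $d=\delta$, the orbit of $1$ avoids $0$. Hence $\rho(T_{RAS})=\mu^{\delta+1}$ and, by (7), $\rho(T_{RMS})\ge\mu^{(\delta+1)N}$. One more layer of overlap thus raises both spectral radii from zero to values arbitrarily close to one.

The norm inequality in [12, Theorem 5.1], which we have not used, also fails as stated for general nested sets.

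*Example 7.2.* Let

$$A=\begin{bmatrix}1&0&-1\\-1&1&0\\0&0&1\end{bmatrix},\qquad S_{i,0}=\{i\}.$$

With overlapping sets $\{1,3\},\{2\},\{3\}$, the only nonzero entry of $T_{RAS}$ is in position $(2,1)$, so $T_{RMS}=O$. Enlarge the second set to $\{1,2\}$. The only nonzero entry is then in position $(2,3)$, so $T_{RMS}=T_{RAS}\ne O$. Every norm of $T_{RMS}$ has increased.

## 8. Variants and final remarks.

The additive and multiplicative methods with harmonic extension [3, 12] use $R_{i,\delta}^TA_{i,\delta}^{-1}R_{i,\delta}E_{i,0}A$ in place of $E_{i,0}P_{i,\delta}$. Denote their iteration matrices by $T_{ASH}$ and $T_{MSH}$. Then $(AT_{ASH}A^{-1})^T$ is the RAS matrix of $A^T$, and $(AT_{MSH}A^{-1})^T$ is the RMS matrix of $A^T$ with the order of the subdomains reversed. Transposition does not change $G$, and reversal does not change $\kappa$. Hence (7) and (10) hold for these two methods under the same hypotheses.

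Our results concern one-level stationary iterations. They locate the spectrum of the preconditioned matrix, but they do not compare Krylov iteration counts or methods with a coarse space. For symmetric matrices, we have not determined the exact set of pairs for every graph, and we do not know whether the square root in (12) is optimal.
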